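\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title{The Critical Growth of the Drift in FBSDEs\\ and in the Associated BSDE Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Lyons and Qian (2010) solved Markovian BSDE systems with driver $h+zf$ by applying Girsanov's transformation to an FBSDE with drift $f$. Their coefficients are Lipschitz and their terminal function is bounded and Lipschitz. We determine, up to the endpoint, how fast a locally Lipschitz $f$ may grow when the Brownian motion has dimension $d\geq2$ and the number of equations is arbitrary. For growth of order $|z|\log^a|z|$ the critical exponent is $a=d/(2d-1)$. Below it, both equations have a unique solution with bounded $(Y,Z)$ on every time horizon. Above it, there is a system of four equations, with $h=0$, smooth $f$ and smooth periodic terminal function, which has no square integrable weak solution. In particular the Bernstein--Nagumo condition is not sufficient for these systems. We also show that under the growth bound $|f|\leq\gamma(1+|z|)$ the gradient of the decoupling field is at most $\exp(C\gamma^{2-1/d}\log^3\gamma)$, and that the power $2-1/d$ is optimal.
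\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs) with Lipschitz drivers were solved by Pardoux and Peng \cite{PP}, and scalar equations with quadratic drivers by Kobylanski \cite{Kob}. For systems, quadratic growth alone is not enough. Frei and dos Reis \cite{FdR} gave a quadratic BSDE system without a solution, and Struwe \cite{Struwe} gave a counterexample to regularity for parabolic systems. Some structure has to be imposed on the driver.

Liang, Lyons and Qian \cite{LLQ} considered the structure that is produced by a change of measure. They start from the forward backward equation (FBSDE)
\begin{equation}\label{FBSDE}
\left\{
\begin{array}{ll}
dX_t=f(t,Y_t,Z_t)dt+dB_t,& X_0=x\in R^d,\\[+0.1cm]
dY_t=-h(t,Y_t,Z_t)dt+Z_tdB_t,& Y_T=\phi(X_T),
\end{array}\right.
\end{equation}
where $B$ is a $d$-dimensional Brownian motion and $(Y,Z)$ takes values in $R^n\times R^{n\times d}$. If Girsanov's theorem turns $X$ into a Brownian motion $W$, then
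\begin{equation}\label{BSDE}
dY_t=-h(t,Y_t,Z_t)dt-Z_tf(t,Y_t,Z_t)dt+Z_tdW_t,\qquad Y_T=\phi(W_T).
\end{equation}
In this way they obtain a weak solution of (\ref{BSDE}) when $f,h,\phi$ are Lipschitz and $\phi$ is bounded. Both equations correspond to the parabolic system
\begin{equation}\label{PDE}
\partial_tu+\tfrac12\Delta u+Du\,f(t,u,Du)+h(t,u,Du)=0,\qquad u(T,\cdot)=\phi,
\end{equation}
and the step from short to long horizons in \cite{LLQ} rests on Delarue's bound for $Du$ \cite{Del}.

The a priori bound on $Y$ does not involve $f$ at all, so it is not clear that $f$ needs to have linear growth. In this paper we find how far the growth can be relaxed. We use the following condition, which depends on an exponent $a\geq0$. Matrices carry the Hilbert--Schmidt norm.

\begin{condition}\label{cond}
The coefficients $h:[0,T]\times R^n\times R^{n\times d}\to R^n$ and $f:[0,T]\times R^n\times R^{n\times d}\to R^d$ are continuous, and $\phi:R^d\to R^n$ is bounded and Lipschitz. Uniformly in $t$, $h$ is Lipschitz in $(y,z)$, and $f$ is Lipschitz in $(y,z)$ on bounded sets. For each $M$ there is a constant $C_M$ such that
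$$|f(t,y,z)|\leq C_M(1+|z|)\log^a(e+|z|),\qquad\text{for }|y|\leq M.$$
\end{condition}

The assumptions of \cite{LLQ} fall under the case $a=0$.

\begin{theorem}\label{thmE}
Let $d\geq2$, $n\geq1$ and $T>0$. If Condition \ref{cond} holds with
$$a<\frac{d}{2d-1},$$
then, for every starting point and every given Brownian motion, each of (\ref{FBSDE}) and (\ref{BSDE}) has exactly one solution with $(Y,Z)$ bounded.
\end{theorem}

Our main result is that the exponent cannot be increased, even if one settles for weak solutions as in \cite{LLQ}.

\begin{definition}
A weak solution to (\ref{BSDE}) consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ for that filtration starting from $x$, a continuous adapted process $Y$ and a predictable process $Z$, such that the integrals in (\ref{BSDE}) are defined and the equation holds on $[0,T]$. It is called square integrable if $E\sup_{t\leq T}|Y_t|^2<\infty$.
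\end{definition}

\begin{theorem}\label{thmN}
Let $d\geq2$, $T>0$ and
$$a>\frac{d}{2d-1}.$$
Take $n=4$, $h=0$ and $x=0$. There exist a smooth periodic $\phi$ and a smooth $f=f(t,y,z)$ with
$$|f(t,y,z)|\leq C|z|\log^a(e+|z|),$$
such that BSDE (\ref{BSDE}) has no square integrable weak solution, and FBSDE (\ref{FBSDE}) has no solution with $(Y,Z)$ bounded on any filtered probability space. If $f$ may also depend on the forward variable, the same holds with $n=2$.
\end{theorem}

Theorem \ref{thmE} follows by truncation from a quantitative form of Delarue's bound. We call a function $u:[0,T]\times R^d\to R^n$ \emph{regular} if it is bounded and continuous, and $Du$ is bounded and continuous on $[0,T)\times R^d$. Equations for regular functions are understood in the sense of distributions.

\begin{theorem}\label{thmG}
Let $d\geq2$, $K\geq1$ and $\gamma\geq2$. Let $u$ be a regular solution of
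$$\partial_tu+\tfrac12\Delta u+Du\,b+g=0,$$
where $b$ and $g$ are Borel functions of $(t,x)$ with
$$|b|\leq\gamma(1+|Du|),\qquad |g|\leq K(1+|u|+|Du|).$$
Suppose $u(T,\cdot)$ is $K$-Lipschitz and bounded by $K$. Then
\begin{equation}\label{grad}
|Du|\leq\exp\left(C\gamma^{2-1/d}\log^3\gamma\right),
\end{equation}
where $C$ depends only on $d$, $K$ and $T$. This statement becomes false if $2-1/d$ is replaced by any smaller number.
\end{theorem}

Let us compare these results with earlier work. Gradient bounds for (\ref{PDE}) with $a=0$ go back to Ladyzhenskaya, Solonnikov and Ural'ceva \cite{LSU}, and were proved probabilistically in \cite{Del}. Cheridito and Nam \cite{CN} showed that (\ref{BSDE}) has a strong solution under Lipschitz assumptions. More general quadratic systems were treated by Xing and \v{Z}itkovi\'c \cite{XZ}, Harter and Richou \cite{HR} and Jackson \cite{Jac}, and recently, with unbounded terminal data, by Fan, Hu and Tang \cite{FHT}. In all of these works the driver has at most quadratic growth. Kupper, Luo and Tangpi \cite{KLT} allow superquadratic drivers, but either on a short horizon or under a diagonal structure which $zf(t,y,z)$ does not have in general.

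For scalar parabolic equations the classical criterion is the Bernstein--Nagumo condition $\int^\infty r\,dr/\psi(r)=\infty$, where $\psi(|z|)$ is a majorant of the driver. Without it, the gradient of a bounded solution can blow up; see Angenent and Fila \cite{AF}, and Tersenov \cite{Ter} and the references there. In our scale this condition reads $a\leq1$. We know of no earlier result that decides any exponent $0<a\leq1$ for the systems (\ref{BSDE}). Theorems \ref{thmE} and \ref{thmN} show that their threshold is strictly smaller than $1$ and depends on the dimension of the noise. It is $2/3$ for $d=2$ and decreases to $1/2$ as $d\to\infty$.

\begin{remark}
We do not decide the endpoint $a=d/(2d-1)$, and we do not treat $d=1$. The optimality in Theorem \ref{thmG} refers to the growth constant $\gamma$, not to a Lipschitz constant of $f$.
\end{remark}

We now explain informally where the exponent comes from, ignoring logarithms. Fold a closed tube of width $\ell$ and length $N\ell$ into a ball of radius $N^{1/d}\ell$. Let $u$ go once around the unit circle along the tube, so that $|Du|\approx1/(N\ell)$. A drift of size $1/\ell$ keeps $X$ inside the tube, and such a drift is allowed if $\gamma\approx N$. Diffusion along the tube needs time $N^2\ell^2$ to flatten $u$. But a drift of the same size can halve the whole configuration in time $N^{1/d}\ell^2$. Hence about $N^{2-1/d}$ halvings are possible before $u$ is flattened.

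For the upper bound we must show that no configuration does better. We count how many essentially different values $u$ can take in the region visited by $X$. If there are few, two independent copies of $Y$ are often close to each other, and a convexity estimate limits how often this can happen.

The paper is organized as follows. In Section 2 we prove the estimate (\ref{grad}) and Theorem \ref{thmE}. In Section 3 we construct the example of Theorem \ref{thmN} and deduce the optimality in Theorem \ref{thmG}.

\section{Gradient estimate and existence}

\subsection{Preliminaries}

We first recall some standard facts. Suppose $f$ is continuous, bounded and Lipschitz in $(y,z)$, and $h,\phi$ are as in Condition \ref{cond}. The nonlinearity in (\ref{PDE}) is then locally Lipschitz with linear growth. Duhamel's formula, the contraction principle and Gronwall's lemma give a regular solution on $[0,T]$. It is smooth if the data are smooth and periodic. The same holds if $f$ also depends on $x$. A regular function $u$ with $\partial_tu+\frac12\Delta u$ bounded belongs to $W^{1,2}_{p,\mathrm{loc}}([0,T)\times R^d)$ for every finite $p$, so the It\^o--Krylov formula applies to it \cite{Kry}. Finally, an SDE $dX=b(t,X)dt+dB$ with bounded Borel $b$ has a unique strong solution \cite{Ver}, and this solution is a Markov process.

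We also need the interior gradient estimate in the following form.

\begin{lemma}\label{interior}
Let $\mathcal{Q}=(-r^2,0]\times\{|\xi|<r\}$. Let $\zeta:\mathcal{Q}\to R^n$ and $D\zeta$ be bounded and continuous, and suppose
$$|\partial_s\zeta-\tfrac12\Delta\zeta|\leq\Lambda|D\zeta|+F$$
with constants $\Lambda,F\geq0$. Then
$$|D\zeta(0,0)|\leq C\Big(r^{-1}\osc_{\mathcal{Q}}\zeta+rF\Big),$$
where $C$ depends only on $d$ and on an upper bound for $\Lambda r$.
\end{lemma}

\begin{proof}
For $\Lambda=0$ this is the usual estimate for the heat equation, applied to $e\cdot\zeta$ for unit vectors $e$. In general let $\varrho$ be the parabolic distance to the parabolic boundary of $\mathcal{Q}$, and let $m=\sup\varrho|D\zeta|$. The first case, used at each point with radius $\eta\varrho$ where $\eta\leq1/2$, gives $m\leq C(\eta^{-1}\osc\zeta+\eta\Lambda r\,m+r^2F)$. Now choose $\eta$ small.
\end{proof}

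\begin{lemma}\label{unique}
On an interval $[t_1,T]$, let $f$ be bounded and let $f,h$ be uniformly Lipschitz in $(y,z)$; they may depend on $W_t$ as well. Let $(Y,Z)$ and $(\bar Y,\bar Z)$ solve (\ref{BSDE}) on $[t_1,T]$ with the same filtration and Brownian motion. If $E\sup|Y_t|^2<\infty$ and $(\bar Y,\bar Z)$ is bounded, then the two solutions coincide.
\end{lemma}

\begin{proof}
Since $f$ and $\bar Z$ are bounded, the two drivers differ by at most $C(|Y-\bar Y|+|Z-\bar Z|)$. So for large $c$ the process $e^{ct}|Y_t-\bar Y_t|^2$ is a local submartingale. It is dominated by an integrable variable and vanishes at $T$. Hence $Y=\bar Y$, and then $Z=\bar Z$.
\end{proof}

\subsection{Quiet points and interaction of two copies}

Let $u$ be as in Theorem \ref{thmG}. In the proof of (\ref{grad}), constants $C$ depend only on $d,K,T$. Increasing $\gamma$ weakens the hypotheses, so we may assume that $\gamma$ is large in terms of $d,K,T$. We fix $\varepsilon\in(0,1/100]$, depending only on $d$, such that
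\begin{equation}\label{eps}
104\,C_d\sqrt\varepsilon\leq\tfrac12,
\end{equation}
where $C_d$ is the constant of Lemma \ref{interior} for $\Lambda=0$.

Under $\Q_{t,x}$, let $X$ solve $dX=b\,ds+dB$ with $X_t=x$. For $c=c(K)$ large, the drift of $e^{cs}(1+|u(s,X_s)|^2)$ is at least $\frac12e^{cs}|Du(s,X_s)|^2$. Hence
\begin{equation}\label{basic}
|u|\leq M_0,\qquad E_{t,x}\int_t^T|Du(s,X_s)|^2ds\leq M_0,
\end{equation}
where $M_0$ depends only on $K$ and $T$. It is convenient to normalize by setting
$$U=\gamma u,\quad Y_s=U(s,X_s),\quad Z_s=DU(s,X_s),\quad A_{s,t}=2\int_s^t(\gamma^2+|Z_r|^2)dr.$$
Then $dY=-\gamma g\,ds+Z\,dB$, the functional $A$ dominates both $\int|b|^2$ and $\int|Z|^2$, and
\begin{equation}\label{energy}
|U|\leq C\gamma,\qquad E_{t,x}A_{t,T}\leq C\gamma^2.
\end{equation}
In Lemmas \ref{quiet}--\ref{decay} all times lie in a closed subinterval of $[0,T)$ of length at most $\gamma^{-8}$. Since $|\gamma g|\leq C(\gamma+|DU|)$, on such an interval we have the pathwise bound
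\begin{equation}\label{source}
\int_s^t|\gamma g(r,X_r)|dr\leq\gamma^{-3}\sqrt{A_{s,t}}.
\end{equation}

We say that a point $(t,x)$ is \emph{$\tau$-quiet} if
$$\Q_{t,x}(A_{t,t+\tau}>\varepsilon^2)\leq\varepsilon.$$
A $\tau$-quiet point is also $\tau'$-quiet for every $\tau'<\tau$.

\begin{lemma}\label{quiet}
If $(t,x)$ and $(t,x')$ are $\tau$-quiet and $|x-x'|\leq\sqrt\tau$, then $|U(t,x)-U(t,x')|\leq22\varepsilon$.
\end{lemma}

\begin{proof}
Under $\Q_{t,x}$, let $\sigma$ be the first time at which $A_{t,\cdot}$ reaches $\varepsilon^2$, capped at $t+\tau$. Then $\sigma=t+\tau$ with probability at least $1-\varepsilon$. If the drift of $X$ is switched off after $\sigma$, the resulting process has relative entropy at most $\varepsilon^2/2$ with respect to Brownian motion. By Pinsker's inequality, the law of $X_{t+\tau}$ is therefore within $3\varepsilon/2$ of $\mathcal{N}(x,\tau I)$ in total variation.

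The martingale part of $Y_\sigma-Y_t$ has second moment at most $\varepsilon^2$, and its drift part is at most $\varepsilon$ by (\ref{source}). So, with probability at least $1-\varepsilon-1/100$, $X_{t+\tau}$ lies in
$$O_x=\{y:\ |U(t+\tau,y)-U(t,x)|\leq11\varepsilon\}.$$
Thus $\mathcal{N}(x,\tau I)(O_x)>0.9$, and likewise $\mathcal{N}(x',\tau I)(O_{x'})>0.9$. The two Gaussian laws are at total variation distance at most $1/2$. Hence $O_x$ and $O_{x'}$ intersect.
\end{proof}

The next lemma is the key to the exponent. The total energy in (\ref{energy}) is of order $\gamma^2$, but only an amount of order $\gamma$ can be spent while two independent copies of $Y$ are close. Applying a convex function to the difference of two copies is a device familiar from interaction Morawetz estimates \cite{CKSTT}.

\begin{lemma}\label{inter}
Let $X,X'$ be independent copies of the diffusion on $[t_1,t_2]$, with an arbitrary initial law. Define a measure $J$ on $[t_1,t_2]$ by
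$$J(I)=E\int_I1_{\{|Y_s-Y'_s|\leq2\}}(dA_s+dA'_s).$$
Then $J([t_1,t_2])\leq C\gamma$. Moreover, let $[t,t+2\tau]\subset[t_1,t_2]$ and $R\geq\sqrt\tau/2$. Let $p$ be the probability that $X_t$ lies in a given ball of radius $R$ and that $(t,X_t)$ is $\tau$-quiet but not $2\tau$-quiet. Then
\begin{equation}\label{pair}
p^2\leq C\,(R/\sqrt\tau)^d\,J([t,t+2\tau]).
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi(y)=(1+|y|^2)^{1/2}$ satisfies $|D\psi|\leq1$ and $D^2\psi\geq\psi^{-3}I$. Apply It\^o's formula to $\psi(Y-Y')$. The two Brownian motions are independent, so (\ref{energy}) and (\ref{source}) give
$$E\int_{t_1}^{t_2}1_{\{|Y_s-Y_s'|\leq2\}}(|Z_s|^2+|Z'_s|^2)ds\leq C\gamma.$$
Since $\gamma^2(t_2-t_1)\leq1$, the first claim follows.

Split the ball into $m\leq C(R/\sqrt\tau)^d$ Borel pieces of diameter at most $\sqrt\tau$. By the Cauchy--Schwarz inequality, with probability at least $p^2/m$ the points $X_t,X'_t$ lie in the same piece and are both $\tau$-quiet but not $2\tau$-quiet. In that case $|Y_t-Y_t'|\leq1$ by Lemma \ref{quiet}.

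Condition on such a pair of points. Let $\sigma$ be the first time at which $A_{t,\cdot}+A'_{t,\cdot}$ reaches $\varepsilon^2$, capped at $t+2\tau$. The level $\varepsilon^2$ is reached with probability greater than $\varepsilon$, because the points are not $2\tau$-quiet. By Doob's inequality and (\ref{source}), the probability that $Y-Y'$ moves by more than $1$ on $[t,\sigma]$ is at most $4\varepsilon^2\leq\varepsilon/2$. Therefore $J([t,t+2\tau])\geq(p^2/m)\,\varepsilon^3/2$.
\end{proof}

\subsection{Decay of oscillation}

Fix $(t_0,x_0)$ with $0\leq t_0<T-\gamma^{-8}$, and set
$$\mathcal{C}_r=[t_0,t_0+r^2]\times\{|x-x_0|\leq r\},\qquad S=\gamma^{2-1/d}\log^2\gamma.$$

\begin{lemma}\label{decay}
If $0<r\leq\gamma^{-4}$ and $r'=e^{-S}r$, then
$$\osc_{\mathcal{C}_{r'}}U\leq\frac12\osc_{\mathcal{C}_r}U+50\varepsilon.$$
\end{lemma}

\begin{proof}
Translate so that $(t_0,x_0)=(0,0)$. Take two points $(s_1,x_1)$ and $(s_2,x_2)$ in $\mathcal{C}_{r'}$. Under $\Q$, start $X$ at one of them, chosen by a fair coin. We use Lemma \ref{inter} on $[r'^2,r^2]$. Let
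$$I=[r'^2,e^Sr'^2]=[r'^2,e^{-S}r^2],\qquad\langle\varphi\rangle=\frac1S\int_I\varphi(t)\frac{dt}t.$$
Let $H$ be the power of $2$ with $H\leq\gamma^{1/d}/\log\gamma<2H$. As $\gamma\to\infty$,
\begin{equation}\label{H}
H\to\infty,\qquad\frac{\gamma^2}{SH}\to0,\qquad\frac{\gamma H^{d-1}}S\leq(\log\gamma)^{-3}.
\end{equation}
Also $(1+4H)t\leq r^2$ for $t\in I$. By Fubini's theorem, every finite measure $\nu$ on $[r'^2,r^2]$ satisfies
\begin{equation}\label{fubini}
\big\langle\nu([t,(1+\alpha)t])\big\rangle\leq\frac\alpha S\,\nu([r'^2,r^2]),\qquad\text{for }\alpha>0.
\end{equation}
We show that three kinds of events have small probability on average over $t$.

First, Hardy's inequality $\int_0^\infty t^{-2}(\int_0^t\varphi)^2dt\leq4\int_0^\infty\varphi^2$, applied to the modulus of the drift of $X$, together with (\ref{energy}) gives $\langle E|X_t|^2/t\rangle\leq C(1+\gamma^2/S)$. Hence
$$\big\langle\Q(|X_t|^2>Ht)\big\rangle\leq\frac CH\Big(1+\frac{\gamma^2}S\Big)\to0.$$

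Second, $E_{t,x}A_{t,t+\tau}\geq\varepsilon^3$ whenever $(t,x)$ is not $\tau$-quiet. By the Markov property, (\ref{fubini}) and (\ref{energy}),
$$\big\langle\Q\big((t,X_t)\text{ is not }(t/H)\text{-quiet}\big)\big\rangle\leq\frac{C\gamma^2}{SH}\to0.$$

Third, let $\alpha$ be a power of $2$ in $[1/H,2H]$. Let $p_\alpha(t)$ be the probability that $|X_t|^2\leq Ht$ and that $(t,X_t)$ is $\alpha t$-quiet but not $2\alpha t$-quiet. By Lemma \ref{inter} and (\ref{fubini}),
$$\langle p_\alpha\rangle^2\leq\langle p_\alpha^2\rangle\leq C\Big(\frac H\alpha\Big)^{d/2}\frac{\alpha\gamma}S\leq\frac{C\gamma H^{d-1}}S.$$
The last step uses $d\geq2$ and $\alpha\geq1/H$. There are at most $C\log\gamma$ values of $\alpha$, so (\ref{H}) gives $\sum_\alpha\langle p_\alpha\rangle\leq C(\log\gamma)^{-1/2}\to0$.

If none of these events occurs, then $X_t$ lies in
$$O_t=\{x:\ |x|^2\leq Ht\ \text{ and }\ (t,x)\text{ is }4Ht\text{-quiet}\}.$$
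So for large $\gamma$ there is a $t\in I$ with $\Q(X_t\notin O_t)\leq1/8$. Then $\Q_{s_i,x_i}(X_t\notin O_t)\leq1/4$ for $i=1,2$. Pick $x_*\in O_t$. By Lemma \ref{quiet}, $|U(t,\cdot)-U(t,x_*)|\leq22\varepsilon$ on $O_t$. Moreover
$$\Q_{s_i,x_i}(|X_t|>r)\leq C\gamma^2t/r^2\leq C\gamma^2e^{-S}.$$
Taking expectations in the equation for $Y$, and using (\ref{energy}) and (\ref{source}), we obtain
$$|U(s_i,x_i)-U(t,x_*)|\leq22\varepsilon+\frac14\osc_{\mathcal{C}_r}U+C\gamma^3e^{-S}+C\gamma^{-2}\leq\frac14\osc_{\mathcal{C}_r}U+25\varepsilon.$$
Adding the bounds for $i=1,2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the estimate (\ref{grad})]
Apply Lemma \ref{decay} $j=\lceil2\log_2\gamma\rceil$ times, and set $r_0=\gamma^{-4}e^{-jS}$. For every $(t_0,x_0)$ with $t_0<T-\gamma^{-8}$ we get
$$\osc_{\mathcal{C}_{r_0}}U\leq C\gamma2^{-j}+100\varepsilon\leq101\varepsilon.$$
Let $G=\sup|DU|$, which is finite, and suppose $G>1/r_0$. Then $G>\gamma^4$, so $|\partial_tU+\frac12\Delta U|\leq3G^2$. Use Lemma \ref{interior} with time reversed, $\Lambda=0$ and radius $\sqrt\varepsilon/G$. By (\ref{eps}),
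$$|DU(t_0,x_0)|\leq104\,C_d\sqrt\varepsilon\,G\leq G/2,\qquad\text{for }t_0<T-\gamma^{-8}.$$

Near the terminal time, Duhamel's formula shows that $m(t)=\sup_x|Du(t,x)|$ satisfies
$$m(t)\leq\sqrt d\,K+C\gamma\int_t^T(s-t)^{-1/2}(1+m(s))^2ds.$$
The right side is continuous in $t$, and it cannot reach $\sqrt d\,K+1$ while $T-t\leq\gamma^{-8}$. So $|DU|\leq C\gamma\leq G/2$ for these times too, which contradicts the definition of $G$. Therefore $|Du|\leq G\leq1/r_0\leq\exp(CS\log\gamma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmE}}\label{secE}

Choose $K$ so that $|h|\leq K(1+|y|+|z|)$ and $\phi$ is $K$-Lipschitz and bounded by $K$. Let $M_0$ be as in (\ref{basic}), and let $\pi_R$ denote the projection onto the ball of radius $R$. For $G>0$ put
$$f_G(t,y,z)=f(t,\pi_{M_0}y,\pi_Gz).$$
This function is bounded and Lipschitz in $(y,z)$, so (\ref{PDE}) with $f_G$ in place of $f$ has a regular solution $u$. We have $|f_G|\leq\gamma(1+|z|)$ with $\gamma=2+C_{M_0}\log^a(e+G)$. Since $a(2-1/d)<1$, the right side of (\ref{grad}) is at most $G$ when $G$ is large. As also $|u|\leq M_0$, both projections are inactive and $u$ solves (\ref{PDE}).

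Now $(Y,Z)=(u,Du)(\cdot,W)$ is a bounded solution of (\ref{BSDE}). If $X$ is the strong solution of
\begin{equation}\label{SDE}
dX_t=f(t,u(t,X_t),Du(t,X_t))dt+dB_t,\qquad X_0=x,
\end{equation}
then $X$ and $(u,Du)(\cdot,X)$ solve (\ref{FBSDE}).

Two bounded solutions of (\ref{BSDE}) solve a common truncated equation, so they agree by Lemma \ref{unique}. If $(X,Y,Z)$ solves (\ref{FBSDE}) with $(Y,Z)$ bounded, then the drift of $X$ is bounded, and Girsanov's theorem turns $(Y,Z)$ into a bounded solution of (\ref{BSDE}) with $W=X$. Hence $(Y,Z)=(u,Du)(\cdot,X)$, and $X$ is the unique solution of (\ref{SDE}). This proves Theorem \ref{thmE}.

\section{Non-existence above the critical exponent}

We construct a bounded smooth solution $u$ of (\ref{PDE}) on $(0,T]$ such that $u(t,W_t)$ has no limit as $t\downarrow0$. We first do this for two equations and a drift depending on $x$. We then remove that dependence by adding two more equations.

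\subsection{A long curve in a small ball}

\begin{lemma}\label{curve}
For all large $N$ there is an embedded closed curve $\Gamma_N:R/2\pi\mathbb{Z}\to R^d$ with the following properties, where $\rho=\rho(N,\xi)$ is the distance from $\xi$ to the curve and $c,C>0$ depend only on $d$. The map $(N,\theta)\mapsto\Gamma_N(\theta)$ is smooth, with $|\partial_N\Gamma_N|\leq C$. Each $\xi$ with $\rho<3$ has a unique nearest point $\Gamma_N(\theta)$. On $\{\rho<3\}$ the functions $\rho^2$ and $\theta$ are smooth in $(N,\xi)$, and
\begin{equation}\label{geom}
\begin{gathered}
|\xi|\leq CN^{1/d},\qquad\nabla\rho^2\cdot\nabla\theta=0,\qquad|\Delta\rho^2|+|\partial_N\rho^2|\leq C,\\
c/N\leq|\nabla\theta|\leq C/N,\qquad|\Delta\theta|+|\partial_N\theta|\leq C/N.
\end{gathered}
\end{equation}
Moreover, each of the two sets
\begin{equation}\label{sets}
\{\xi:\ |\xi|\leq N^{1/(2d)},\ \rho\leq1/2,\ \pm\cos\theta\geq0.9\}
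\end{equation}
has volume at least $cN^{1/2}$.
\end{lemma}

\begin{proof}
A lattice cube with an odd number of vertices on each side has a Hamiltonian path from a corner to the opposite corner. Indeed, by induction on $d$, one traverses its layers alternately forwards and backwards. Concatenate such paths through the cubes $\{2^j-2,\dots,2^{j+1}-2\}^d$, $j\geq1$, and add the reflection of this path in the origin. Round off every right angle by a copy of one fixed small smooth arc. We obtain a unit speed curve $\Pi:R\to R^d$ with bounded derivatives of each positive order and with
$$|\Pi(\sigma)|\leq C(1+|\sigma|)^{1/d},\qquad|\Pi(\sigma)-\Pi(\sigma')|\geq c\min(1,|\sigma-\sigma'|).$$
Let $\nu$ be a unit normal field along $\Pi$ solving $\nu'=-(\nu\cdot\Pi'')\Pi'$. For a small fixed $\eta_0>0$ consider the ribbon
$$\Psi(\sigma,\eta)=\Pi(\sigma)+\eta_0\eta\,\nu(\sigma),\qquad(\sigma,\eta)\in R\times[-1,1].$$
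It has bounded derivatives of each positive order, and $|\Psi(q)-\Psi(q')|\geq c\min(1,|q-q'|)$.

In the strip, join the two segments $[-N,N]\times\{\pm1\}$ into a smooth convex closed curve, using a translate of one fixed cap at the right end and its mirror image at the left end. Its length is $4N$ plus a constant. Let $\Sigma_N(\theta)$ be its constant speed parametrization with $\Sigma_N(0)=(0,-1)$, so that $\Sigma_N(\pi)=(0,1)$. Set $\Gamma_N=\Lambda\,\Psi\circ\Sigma_N$ for a constant $\Lambda$. The curves $\Psi\circ\Sigma_N$ have uniformly bounded curvature, and two of their points at arc distance $l$ are at least $c\min(1,l)$ apart. So we can fix $\Lambda$ such that every $\Gamma_N$ has an embedded normal tube of radius $6$. By construction,
$$|\partial_\theta\Gamma_N|\geq cN,\quad|\partial_\theta^j\Gamma_N|\leq CN^j\ \ (1\leq j\leq3),\quad|\partial_N\Gamma_N|\leq C,\quad|\partial_N\partial_\theta\Gamma_N|\leq CN.$$

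The function $\theta(N,\xi)$ solves $(\xi-\Gamma_N(\theta))\cdot\partial_\theta\Gamma_N(\theta)=0$. For $\rho<3$ the $\theta$-derivative of the left side lies between $-CN^2$ and $-cN^2$. Implicit differentiation and the identity $\nabla\rho^2=2(\xi-\Gamma_N(\theta))$ give (\ref{geom}).

Finally, take a small constant $c_1$. The arcs $|\theta|\leq c_1N^{-1/2}$ and $|\theta-\pi|\leq c_1N^{-1/2}$ lie over $|\sigma|\leq Cc_1N^{1/2}$. So for large $N$ they lie in the ball of radius $N^{1/(2d)}-1$. Their lengths are at least $cN^{1/2}$, and their normal tubes of radius $1/2$ are contained in the respective sets (\ref{sets}).
\end{proof}

\subsection{A feedback drift and a barrier}

Since $a>d/(2d-1)$, we can fix $\kappa\in(1/2,1)$ with
\begin{equation}\label{kappa}
\kappa<a(1-\kappa/d).
\end{equation}
We use a new time variable $s\geq s_0$, where $s_0$ will be large. Put
$$N=s^\kappa,\qquad k=4\log N,\qquad\lambda=N^{-1/d},\qquad\mu=\frac1{k^2N},$$
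$$\ell(s)=\ell_0\exp\Big(-\int_{s_0}^s\lambda\Big),\qquad t(s)=\int_s^\infty\ell^2,$$
with $\ell_0$ chosen so that $t(s_0)=T$. Thus $s\uparrow\infty$ corresponds to $t\downarrow0$. We regard $\rho$ and $\theta$ as functions of $(s,\xi)$. Since $dN/ds\leq1$, the bounds (\ref{geom}) hold with $\partial_s$ in place of $\partial_N$.

Identify $R^2$ with $\mathbb{C}$. Let $\chi:R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Let $\omega:R\to[0,1]$ be smooth, with $\omega=1$ on $(-\infty,2]$ and $\omega=0$ on $[5/2,\infty)$. Define
\begin{equation}\label{beta}
\beta(s,\xi,y,z)=-k\,\omega(\rho)\,\chi\Big(\frac{|z|}\mu\Big)\left(\nabla\rho^2+\tanh\big(N^4\operatorname{Im}(e^{-i\theta}y)\big)\frac{\nabla\theta}{|\nabla\theta|}\right).
\end{equation}
The first term in the bracket holds the diffusion near the curve, and the second keeps the argument of the solution close to $\theta$. The factor $\chi$ switches the drift off where the gradient is too small for the growth condition. In the original variables the drift and the terminal function are
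$$F(t(s),x,y,z)=\ell^{-1}\beta(s,x/\ell,y,\ell z),\qquad\phi_0(x)=\big(\omega(\rho)e^{i\theta}\big)(s_0,x/\ell_0).$$
Since $\ell N^{1/d}$ is bounded, all the sets $\{x:\rho(s,x/\ell)\leq3\}$ lie in one ball. We take a larger cube centred at the origin as a fundamental domain of a torus $\TT$, and extend $F$ and $\phi_0$ periodically.

Set $G(t)=\mu/(2\ell)$. Then $\log G$ is asymptotic to a positive multiple of $s^{1-\kappa/d}$, and $|F|\leq Ck/\ell=2Ck^3N\,G$. By (\ref{kappa}) there is a constant $C_*$ such that
\begin{equation}\label{growth}
|F|\leq C_*G\log^a(e+G),\qquad F=0\ \text{ if }|z|\leq G(t),\qquad\lim_{t\downarrow0}G(t)=\infty.
\end{equation}

On each interval $[t_1,T]$ with $t_1>0$, $F$ is smooth, bounded and Lipschitz in $(y,z)$. So there is a smooth solution $u:(0,T]\times\TT\to\mathbb{C}$ of
\begin{equation}\label{equ}
\partial_tu+\tfrac12\Delta u+Du\,F(t,x,u,Du)=0,\qquad u(T,\cdot)=\phi_0,
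\end{equation}
and $|u|\leq1$ by the maximum principle. The rescaled function $w(s,\xi)=u(t(s),\ell\xi)$ satisfies
$$\mathcal{L}w=0,\qquad\text{where }\ \mathcal{L}=\partial_s-\tfrac12\Delta-V\cdot\nabla,\quad V=\beta(s,\xi,w,Dw)-\lambda\xi.$$

We do not know that the drift is switched on throughout the tube. The point of the next proof is that it is switched on wherever a barrier could be touched.

\begin{lemma}\label{barrier}
If $s_0$ is large enough, then $|w-e^{i\theta}|\leq1/10$ whenever $s\geq s_0$ and $\rho\leq1/2$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $s_0$, and we use freely that $k$ and $N$ are large. On $\{\rho<3\}$ write $e^{-i\theta}w=v=v_1+iv_2$. With $q=V\cdot\nabla\theta+\frac12\Delta\theta-\partial_s\theta$, a direct computation gives
\begin{align}
\mathcal{L}v_1&=-\nabla\theta\cdot\nabla v_2-qv_2-\tfrac12|\nabla\theta|^2v_1,\label{v1}\\
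\mathcal{L}v_2&=\nabla\theta\cdot\nabla v_1+qv_1-\tfrac12|\nabla\theta|^2v_2.\label{v2}
\end{align}
On this set $\lambda|\xi|\leq C$, so $|V|\leq Ck$ and $|q|\leq Ck/N$. Define
$$p=3e^{k(\rho^2-1)},\qquad\delta(s)=\int_{s_0}^s\frac k{N^2}.$$
Since $\kappa>1/2$, we have $\delta(\infty)\to0$ as $s_0\to\infty$. Also $p\geq3N^{-4}$ everywhere, and $p\leq3N^{-3}$ for $\rho\leq1/2$. It is therefore enough to prove that
\begin{equation}\label{claim}
1-v_1<\delta+p\quad\text{and}\quad|v_2|<p,\qquad\text{for }s\geq s_0,\ \rho\leq2.
\end{equation}
This holds at $s=s_0$, where $v=1$. It also holds for $1\leq\rho\leq2$, where $p\geq3$ and $|v|\leq1$. Suppose it fails. Then there are a first time $s_*>s_0$ and a point $\xi_*$, with $\rho<1$, at which one of the inequalities becomes an equality. Call $(s_*,\xi_*)$ the contact point.

\emph{Step 1: gradient bounds.} Let $\mathcal{Q}_r=(s_*-r^2,s_*]\times\{|\xi-\xi_*|<r\}$, and take $k$ at time $s_*$. On $\mathcal{Q}_{2/k}\cap\{s\geq s_0\}$ we have $\rho<2$, and $k$, $N$, $p$ vary by bounded factors. If the cylinder reaches below $s_0$, extend $v$ there by $1$. Then $v$ and $Dv$ stay continuous, and the differential inequalities below remain valid in the sense of distributions.

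By (\ref{v1}) and (\ref{v2}), $|\partial_sv-\frac12\Delta v|\leq Ck|Dv|+Ck/N$. Lemma \ref{interior} gives $|Dv|\leq Ck$ on $\mathcal{Q}_{1/k}$. Inserting this in (\ref{v1}) and (\ref{v2}), we find that on $\mathcal{Q}_{1/k}$
\begin{equation}\label{crude}
|\mathcal{L}v_j|\leq Ck/N,\qquad|\partial_sv_j-\tfrac12\Delta v_j|\leq Ck|\nabla v_j|+Ck/N,\qquad j=1,2.
\end{equation}
Up to time $s_*$ we have $0\leq1-v_1\leq\delta+p$ and $|v_2|\leq p$. Apply Lemma \ref{interior} to $v_1$ with radius $1/k$, and to $v_2$ with radius $1/k^2$. At the contact point this yields
\begin{equation}\label{fine}
|\nabla v_1|\leq C\Big(k(\delta+p)+\frac1N\Big),\qquad|\nabla v_2|\leq C\Big(k^2p+\frac1{kN}\Big).
\end{equation}
From now on all quantities are evaluated at the contact point.

\emph{Step 2: the drift is switched on.} We claim that $|Dw|\geq\mu$. If $p\leq1/(k^3N)$, then $v_1\geq1/2$, and (\ref{fine}) gives
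$$|Dw|\geq|\nabla v_2+v_1\nabla\theta|\geq\frac c{2N}-\frac C{kN}\geq\mu.$$
If $p>1/(k^3N)$, then $\rho>1/2$. Because of the contact, one of $\nabla v_1,\nabla v_2$ equals $\pm\nabla p$. The derivative of $\theta$ in the direction $\nabla\rho$ vanishes, so
$$|Dw|\geq|\nabla p|=2k\rho p\geq kp\geq\mu.$$
Thus both cut-off factors in (\ref{beta}) are equal to $1$.

\emph{Step 3: the contradiction.} We have $\nabla p=kp\nabla\rho^2$ and $|\nabla\rho^2|^2=4\rho^2$. By Step 2 and (\ref{geom}),
$$-V\cdot\nabla p\geq(4k^2\rho^2-Ck)p,\qquad\tfrac12\Delta p\leq(2k^2\rho^2+Ck)p,\qquad|\partial_sp|\leq Ckp.$$
So $\mathcal{L}p\geq(2k^2\rho^2-Ck)p$. Treating $\rho\geq1/2$ and $\rho\leq1/2$ separately, we get
\begin{equation}\label{Lp}
\mathcal{L}p\geq\tfrac14k^2p-N^{-2}.
\end{equation}

Suppose that $1-v_1=\delta+p$. At a first contact $\mathcal{L}(1-v_1)\geq\delta'+\mathcal{L}p$. By (\ref{v1}), (\ref{fine}) and (\ref{Lp}) this implies
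$$\frac{Ck^2p}N+\frac C{N^2}\geq\frac{k^2p}4+\frac{k-1}{N^2},$$
which is false for large $s_0$.

Suppose instead that $\varsigma v_2=p$ with $\varsigma=\pm1$. Then $\mathcal{L}(\varsigma v_2)\geq\mathcal{L}p$. Since $N^4p\geq3$, formula (\ref{beta}) gives
$$\varsigma q\leq-k|\nabla\theta|\tanh3+C/N\leq-ck/N.$$
Let $\delta_0\in(0,1/4)$ be a small constant, and take $s_0$ so large that $\delta\leq\delta_0$. If $p\leq\delta_0$, then $v_1\geq1/2$, and (\ref{v2}) and (\ref{fine}) give
$$\mathcal{L}(\varsigma v_2)\leq\frac CN\Big(2k\delta_0+\frac1N\Big)-\frac{ck}{2N}\leq-\frac{ck}{4N},$$
provided $\delta_0$ is small in terms of $c$ and $C$. This contradicts (\ref{Lp}). If $p>\delta_0$, then (\ref{crude}) and (\ref{Lp}) give $Ck/N\geq k^2\delta_0/4-N^{-2}$, which is again false for large $s_0$. This proves (\ref{claim}).
\end{proof}

We fix such an $s_0$ from now on.

\begin{lemma}\label{nolimit}
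If $W$ is a Brownian motion starting from $0$, then $u(t,W_t)$ does not converge almost surely as $t\downarrow0$.
\end{lemma}

\begin{proof}
Since $\lambda'/\lambda^2\to0$, l'H\^opital's rule gives $t(s)\sim\ell^2/(2\lambda)$. So $W_t/\ell$ is a centred Gaussian vector whose coordinates have variance asymptotic to $N^{1/d}/2$. Its density is at least $cN^{-1/2}$ on the ball of radius $N^{1/(2d)}$. Hence it falls in each of the sets (\ref{sets}) with probability bounded away from zero. By Lemma \ref{barrier}, for all small $t$,
$$\mathbf{P}(\operatorname{Re}u(t,W_t)\geq0.8)\geq c,\qquad\mathbf{P}(\operatorname{Re}u(t,W_t)\leq-0.8)\geq c.$$
An almost sure limit would be constant by Blumenthal's zero-one law, and these two bounds exclude that.
\end{proof}

\subsection{Removing the dependence on the forward variable}

Let $b(t,x)=F(t,x,u(t,x),Du(t,x))$, a smooth function on $(0,T]\times\TT$. For $\psi\in C^\infty(\TT;R^2)$, let $\tilde u$ solve the linear equation
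$$\partial_t\tilde u+\tfrac12\Delta\tilde u+D\tilde u\,b=0,\qquad\tilde u(T,\cdot)=\psi.$$
We choose $\psi$ so that $x$ can be read off from $(\tilde u,D\tilde u)$. The proof is Whitney's embedding argument carried out within a space of solutions, in the spirit of Greene and Wu \cite{GW}.

\begin{lemma}\label{embed}
There is a $\psi$ such that, for every $t\in(0,T]$, the map $x\mapsto(\tilde u,D\tilde u)(t,x)$ is an embedding of $\TT$ into $R^{2d+2}$.
\end{lemma}

\begin{proof}
We first show that for fixed $t$ the functions $\tilde u(t,\cdot)$ are dense in $C^\infty(\TT;R^2)$. This is trivial for $t=T$. For $t<T$ we may work with one component. Suppose a distribution $m_t$ annihilates all these functions. Let $(m_r)_{r\in[t,T]}$ solve $\partial_rm=\frac12\Delta m-\operatorname{div}(bm)$ with initial value $m_t$. It is smooth for $r>t$, and $m_T=0$ by duality. The backward uniqueness theorem \cite{LM} states that a smooth function with $\|\partial_rm-\frac12\Delta m\|_{L^2}\leq C\|m\|_{H^1}$ which vanishes at the final time vanishes identically. So $m_r=0$ for all $r>t$, and $m_t=0$.

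Consider the two parameter manifolds
$$\{(t,x,x'):x\neq x'\},\qquad\{(t,x,e):e\in R^d,\ |e|=1\},$$
of dimensions $2d+1$ and $2d$. For $q$ in the first, let $L_q\psi\in R^{2d+2}$ be the difference of the values of $(\tilde u,D\tilde u)(t,\cdot)$ at $x$ and $x'$. For $q$ in the second, let $L_q\psi$ be its derivative at $x$ in the direction $e$. By density, each linear map $L_q$ is onto. We need a $\psi$ with $L_q\psi\neq0$ for all $q$.

For a compact set $\mathcal{K}$ of parameters, the set of $\psi$ with $L_q\psi\neq0$ on $\mathcal{K}$ is open. It is also dense. Indeed, choose a finite dimensional space $\mathcal{V}\subset C^\infty(\TT;R^2)$ on which $L_q$ is onto for all $q$ in a neighbourhood $\mathcal{O}$ of $\mathcal{K}$. For any $\psi$, the set
$$\{(q,\psi')\in\mathcal{O}\times\mathcal{V}:\ L_q(\psi+\psi')=0\}$$
is a manifold, possibly with boundary, of dimension less than $\dim\mathcal{V}$. So its projection to $\mathcal{V}$ is a null set. Baire's theorem, applied to a countable exhaustion by compact sets, completes the proof.
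\end{proof}

With this $\psi$, the map $(t,x)\mapsto(t,\tilde u,D\tilde u)$ is a proper embedding of $(0,T]\times\TT$ into $(0,T]\times R^{2d+2}$. Near any point of its image, $t$ and $d$ of the other coordinates are local coordinates on the image. This gives a local smooth extension of $b$ whose values at time $t$ lie in $b(t,\TT)$. A partition of unity yields a smooth function $\tilde b$ on $(0,T]\times R^{2d+2}$ such that
$$\tilde b(t,\tilde u(t,x),D\tilde u(t,x))=b(t,x),\qquad|\tilde b(t,\cdot)|\leq\sup_x|b(t,x)|,$$
and such that $\tilde b$ has compact support over each $[t_1,T]$ with $t_1>0$.

\subsection{Proof of Theorem \ref{thmN} and optimality in Theorem \ref{thmG}}

For $(y,z)\in R^4\times R^{4\times d}$, let $(\tilde y,\tilde z)$ denote the last two rows. Define $\phi=(\phi_0,\psi)$ and
$$f(t,y,z)=\chi\Big(\frac{|z|}{G(t)}\Big)\,\tilde b(t,\tilde y,\tilde z)\quad\text{for }t>0,\qquad f(0,y,z)=0.$$
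Since $G(t)\to\infty$ as $t\downarrow0$, on each bounded set of $z$ the function $f$ vanishes for all small $t$. So $f$ is smooth on $[0,T]\times R^4\times R^{4\times d}$. It vanishes unless $|z|\geq G(t)/2$, and therefore (\ref{growth}) gives
$$|f(t,y,z)|\leq C|z|\log^a(e+|z|).$$
On each $[t_1,T]$ with $t_1>0$, $f$ is bounded and Lipschitz in $(y,z)$.

Put $\mathbf{u}=(u,\tilde u)$. Wherever $b\neq0$ we have $|D\mathbf{u}|\geq|Du|>G$ by (\ref{growth}). Hence $f(t,\mathbf{u},D\mathbf{u})=b$ everywhere, and $\mathbf{u}$ solves (\ref{PDE}) with $h=0$ on $(0,T]$. Consequently $(\mathbf{u},D\mathbf{u})(\cdot,W)$ is a bounded solution of (\ref{BSDE}) on every such interval $[t_1,T]$.

Suppose $(Y,Z,W)$ is a square integrable weak solution with $W_0=0$. By Lemma \ref{unique}, almost surely $Y_t=\mathbf{u}(t,W_t)$ for all $t\in(0,T]$. Since $Y$ is continuous at $0$, this contradicts Lemma \ref{nolimit}. A solution of (\ref{FBSDE}) with $(Y,Z)$ bounded would have a bounded drift, and Girsanov's theorem would turn it into a square integrable weak solution of (\ref{BSDE}). So there is no such solution either.

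If the drift may depend on the forward variable, the same argument applies directly to $F$, $\phi_0$ and $u$, with $F=0$ at $t=0$. This gives the case $n=2$ and completes the proof of Theorem \ref{thmN}.

Finally, suppose that (\ref{grad}) held with some $\vartheta\in(0,2-1/d)$ in place of $2-1/d$. The argument of Section \ref{secE} would then give a bounded solution of (\ref{BSDE}) under Condition \ref{cond} for every $a<1/\vartheta$. For $d/(2d-1)<a<1/\vartheta$ this contradicts Theorem \ref{thmN}. The proof of Theorem \ref{thmG} is complete.

\end{document}
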